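# Finite Convergence of Lift-and-Project Methods. Adaptive orders and the reuse of cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite convergence theorem for Lift-and-Project (L&P) algorithms with general normalizations fixes an order of the binary variables and withholds many previous cuts from the cut generation problem. We relax both restrictions for feasible mixed 0-1 linear programs, with subproblems solved exactly. We prove finite convergence for *list rules*, which may rearrange an initial segment of the order at each iteration. This holds for convex normalizations defined by a compact neighborhood of the origin that bounds the cut coefficients, and for polyhedral normalizations whenever they produce a cut. Under a list rule and the standard multipliers normalization, no previous cut has to be withheld, provided that cuts are stored at the scale at which they are computed. The proviso is sharp: if cuts are multiplied by any fixed factor larger than one, there is a three-variable instance on which no selection rule terminates. The same failure occurs for every $\ell_q$ normalization of the cut coefficients. For bounded problems and symmetric normalizations, we also give a sparse variant whose number of iterations is bounded in terms of the dimension alone.

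**Keywords:** Lift-and-Project, disjunctive cuts, normalization, finite convergence, 0-1 integer programming.

**AMS Subject classification:** 90C11, 90C57, 90C25

## 1. Introduction and Motivation.

We study the mixed 0-1 linear program

$$
\begin{cases}\min\ c^\top x\\ \quad Ax\ge b\\ \quad x_j\in\{0,1\},\ j=1,\dots,p,\end{cases}\tag{1}
$$

where $x\in\mathbb R^n$ and $1\le p\le n$. Throughout, the system $Ax\ge b$ includes the bounds $0\le x_j\le 1$ for $j\le p$. We assume that (1) is feasible, and that its linear relaxation contains no line and has a finite optimal value. All subproblems are solved exactly.

A Lift-and-Project (L&P) algorithm solves the current relaxation, selects a fractional variable $x_j$, and derives a cut from the disjunction $x_j\in\{0,1\}$. The cut solves a cut generation problem (CGP), posed over a cone of valid inequalities that is truncated by a *normalization*.

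Finite convergence was proved by Balas, Ceria and Cornuéjols [2, Theorem 3.1] for polyhedral normalizations, and by Soares [19] for norms. Rey and Sagastizábal [16, Theorem 5.4] treat polyhedral and compact convex normalizations that may also involve the multipliers, assuming that every CGP yields a cut. These theorems share two restrictions:

- **(R1)** $j$ is the largest index of a fractional variable;
- **(R2)** the CGP for $x_j$ contains only the original constraints and the cuts derived from $x_1,\dots,x_{j-1}$.

The restrictions make the dependence among cuts triangular, so that one can argue by induction on $j$. Recent work still relies on this scheme [11]. It leaves open whether the order can adapt to the run, and whether the CGP can be written for the whole current relaxation.

We address both questions.

- Theorem 3.3 replaces (R1) by any *list rule*. Examples are choosing the fractional variable used most recently, the one used most often, or the best one in a pool that evolves with the run. Cuts from two variables may then be derived from each other in both directions. The lexicographic algorithm of [16], with the cut read from the CGP, is the case of a list that never changes.
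- Theorem 4.1 removes (R2), under any list rule, for a family of weighted normalizations. The family includes the standard multipliers normalization, as long as cuts are not scaled up when stored.
- Theorem 4.3 shows that this depends on the normalization. With an $\ell_q$ norm on the cut coefficients, or with the standard normalization and cuts scaled up by any fixed factor, removing (R2) can destroy finiteness for *all* selection rules.
- Theorem 5.1 gives the bound $4^{11np}$ on the number of iterations of a sparse variant. It requires a bounded relaxation, lexicographic LP solutions and a symmetric normalization.

Several ingredients come from earlier work. The use of faces goes back to Balas [1], Jeroslow [14] and Blair [7]. Our Lemma 2.4 is a version of the angle argument of Boyd [8], adapted to L&P cuts in [19,16]. The list is modeled on the latest appearance record for infinite games [13] and on self-organizing lists [18]. Fischetti, Lodi and Tramontani [12] observed that the standard normalization is sensitive to scaling and favors cuts of low rank; Lemma 4.2 is an exact statement of this kind. Relaxing each term of a disjunction to an optimal basis, as in Section 5, is an idea used by Balas and Kazachkov [4].

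Adaptive orders have been studied for Gomory cuts by Balas, Fischetti and Zanette [3] and by Lee [15]. There the order defines a lexicographic objective, and [15] rebuilds its *last* entries. Our lists leave the objective unchanged, and their *first* entries are rearranged. The finite algorithm of [10] also adapts to the run, but it uses multi-term disjunctions stored in a tree.

Section 2 defines the CGP and proves three lemmas about it. The convergence theorem is in Section 3. Section 4 deals with the reuse of all previous cuts, and Section 5 with the iteration bound.

### 1.1. Notation and basic facts

- A *row* is an affine function $g(x)=\alpha^\top x-\beta$, standing for the constraint $g\ge0$. For a finite family $S$ of rows, $K(S):=\{x: g_r(x)\ge0,\ r\in S\}$.
- For $Y=(y;y_0)\in\mathbb R^{n+1}$ we write $g(Y):=\alpha^\top y-\beta y_0$.
- The *bound rows* are $d_i^0(x):=x_i$ and $d_i^1(x):=1-x_i$, for $i\le p$.
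- An index $i\le p$ is *integral* at $x$ if $x_i\in\{0,1\}$, and *fractional* otherwise.
- If $C$ is convex and $0\in\operatorname{int}C$, its gauge $\gamma_C(w):=\inf\{\tau>0:w\in\tau C\}$ is finite and sublinear.

We use three classical facts [17, Sections 16, 19 and 21]. A linear image of a polyhedral cone is closed. The dual of the intersection of two polyhedral cones is the sum of their duals. By Helly's theorem, a finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.

## 2. Lift-and-Project cuts

### 2.1. The cut generation problem

Let $S$ be a finite family of rows that contains the bound rows, and let $j\le p$. We denote by $\Pi_j(S)$ the polyhedral cone of vectors $\xi=(\mu^0,\mu^1,\nu^0,\nu^1)\ge0$ satisfying the identity of affine functions

$$
\sum_{r\in S}\mu^0_r g_r-\nu^0d_j^0=\sum_{r\in S}\mu^1_r g_r-\nu^1d_j^1 .\tag{2}
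$$

We call the two members of (2) *side 0* and *side 1*, and write $g_\xi(x)=\alpha_\xi^\top x-\beta_\xi$ for their common value. Side $h$ shows that $g_\xi\ge0$ on $K(S)\cap\{x_j=h\}$. The CGP at a point $\bar x$ is

$$
\begin{cases}\max\limits_\xi\ -g_\xi(\bar x)\\ \quad \xi\in\Pi_j(S)\cap\Sigma .\end{cases}\tag{3}
$$

The normalization set $\Sigma$ is determined by $S$ and $j$, and is of one of two kinds.

**Polyhedral case.** $\Sigma$ is a polyhedron.

**Convex case.** $\Sigma=\{\xi: M\xi\in C\}$, where $M$ is linear and $C$ is a compact convex set with $0\in\operatorname{int}C$. In addition, $\alpha_\xi$ or $\nu^0$ is bounded on $\Pi_j(S)\cap\Sigma$. The normalization is *symmetric* if $C=-C$.

**Remark 2.1.** These cases cover those of [16]. The cone there is written with inequalities, whose slacks are multipliers of the rows $x_l\ge0$ and $1\ge0$. Once these rows are listed in (1), the variables of [16] are linear functions of $\xi$.

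There is one difference. In its convex case, [16] recomputes the right-hand side of the cut from a dual solution. The result can be weaker than $g_\xi\ge0$, and may fail to be a cut [16, Example 5.8]. We always keep $g_\xi$, and then no assumption on the existence of cuts is needed in the Convex case.

### 2.2. Existence and finiteness of cuts

The first lemma is a standard consequence of Farkas' lemma, cf. [1,2].

**Lemma 2.2.** Let $0<\bar x_j<1$, and suppose that $g_\xi(\bar x)\ge0$ for all $\xi\in\Pi_j(S)$. Then $\bar x=(1-\bar x_j)y^0+\bar x_jy^1$, where $y^h\in K(S)$, $y^h_j=h$, and $y^h_i=\bar x_i$ for every index $i$ that is integral at $\bar x$.

*Proof.* Let $\mathcal G^h$ be the cone generated by the rows of $S$ and by $-d_j^h$. The functions $g_\xi$ fill $\mathcal G^0\cap\mathcal G^1$, so $(\bar x;1)$ is in the dual of this intersection. Hence $(\bar x;1)=Y^0+Y^1$, with $g_r(Y^h)\ge0$ for $r\in S$ and $d_j^h(Y^h)\le0$.

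Since $d_j^h$ is itself a row of $S$, we have $d_j^h(Y^h)=0$. It follows that the last coordinates of $Y^0$ and $Y^1$ are $1-\bar x_j$ and $\bar x_j$. Dividing by these numbers gives $y^0$ and $y^1$. The last assertion holds because $0\le y_i^h\le1$. □

**Lemma 2.3.** In the Convex case, suppose that $K(S)$ contains $\bar x$ and a feasible point $x^\circ$ of (1). If $g_\xi(\bar x)<0$ for some $\xi\in\Pi_j(S)$, then (3) has an optimal solution, and its value is positive.

*Proof.* Side 0 gives $-g_\xi(\bar x)\le\nu^0$, and $g_\xi(x^\circ)\ge0$ gives $-g_\xi(\bar x)\le\alpha_\xi^\top(x^\circ-\bar x)$. So the objective of (3) is bounded above.

The set $\{(M\xi,-g_\xi(\bar x)):\xi\in\Pi_j(S)\}$ is closed. Its intersection with $C\times[0,\infty)$ is therefore compact, and the maximum is attained. The maximum is positive because a small positive multiple of the given $\xi$ lies in $\Sigma$. □

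**Lemma 2.4.** Fix $S$, $j$ and $\Sigma$, as in the Polyhedral or in the Convex case. For $k=1,2,\dots$ let $\xi^k$ solve (3) at a point $x^k$, with value $v_k>0$. Suppose that $g_{\xi^l}(x^k)\ge0$ whenever $l<k$. Then the sequence is finite. In the symmetric Convex case it has at most $4^{2|S|+2}$ terms.

*Proof.* Put $\ell_k(\xi):=-g_\xi(x^k)$. Then $\ell_k(\xi^k)=v_k$, and $\ell_k(\xi^l)\le0$ for $l<k$.

*Polyhedral case.* The function $\ell_k$ is constant on the smallest face of $\Pi_j(S)\cap\Sigma$ that contains $\xi^k$. Thus no earlier $\xi^l$ lies in that face. These smallest faces are therefore all distinct, and a polyhedron has finitely many faces.

*Convex case.* Let $N(\xi):=\gamma_C(M\xi)$. By homogeneity, $\ell_k\le v_kN$ on $\Pi_j(S)$. Suppose that $\xi^l$ and $\xi^k$, with $l<k$, have the same support. Then $\xi^k+\varepsilon(\xi^k-\xi^l)\in\Pi_j(S)$ for small $\varepsilon>0$, and

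$$
(1+\varepsilon)v_k\le\ell_k\big(\xi^k+\varepsilon(\xi^k-\xi^l)\big)\le v_k\big(1+\varepsilon N(\xi^k-\xi^l)\big).
$$

Hence $\gamma_C(M\xi^k-M\xi^l)\ge1$. The points $M\xi^k$ belong to the compact set $C$, so each support occurs finitely often.

If $C=-C$, then $\gamma_C$ is a norm. For a support of size $d$, the points $M\xi^k$ lie in a subspace of dimension at most $d$. The open balls of radius $1/2$ around them are disjoint and lie in the ball of radius $3/2$. Comparing volumes shows that there are at most $3^d$ of them. With $D=2|S|+2$ multipliers, the total is at most $\sum_d\binom Dd3^d=4^D$. □

## 3. On the convergence of L&P algorithms with adaptive orders

Every cut carries a *label*, namely the index of the variable it was derived from. The original rows have no label.

**L&P algorithm pattern**

**Initialization.** Let $R^1$ be the family of original rows. Set $k=1$.

**LP resolution.** Find an extreme optimal solution $x^k$ of $\min\{c^\top x:x\in K^k\}$, where $K^k:=K(R^k)$. If no index is fractional at $x^k$, STOP.

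**Selection.** Choose a fractional index $j_k$. Choose a set $T_k$ that consists of $j_k$ and some indices integral at $x^k$.

**Cut generation.** Let $S^k$ consist of the original rows and of the cuts in $R^k$ whose labels are not in $T_k$. Find an optimal solution $\xi^k$ of (3) for $S=S^k$, $j=j_k$ and $\bar x=x^k$.

**Update.** Obtain $R^{k+1}$ by appending $g_{\xi^k}$, with label $j_k$. Finitely many *additional cuts* may also be appended, where a cut with label $i$ must be nonnegative on $K^k\cap\{x_i\in\{0,1\}\}$. Increase $k$ by one and return to LP resolution. □

**Definition 3.1.** A *list rule* maintains an ordering of $\{1,\dots,p\}$. The initial ordering is arbitrary, and $t_0:=p$. At iteration $k$, once $x^k$ is known:

1. the first $t_{k-1}$ entries of the list may be permuted in any way;
2. $j_k$ is the first fractional entry, and $t_k$ is its position;
3. $T_k$ contains the first $t_k$ entries, and the labels of any additional cuts are among these entries.

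**Remark 3.2.** The following are list rules.

- *Lexicographic.* Keep the list $(p,\dots,1)$ and take $T_k=\{j_k,\dots,p\}$. This is (R1) with (R2).
- *Most recently used.* After using a variable, move it to the front.
- *Most often used.* After using a variable, move it ahead of the variables used less often.
- *Greedy in a pool.* Call the first $t_{k-1}$ entries the pool. If the pool has fractional entries, choose one by any criterion, such as fractionality or depth of the cut, and place it right after the integral entries of the pool. Only the fractional variables that were passed over leave the pool. If the pool has no fractional entry, go on down the list.

In the last three rules, the CGP for $x_j$ can contain cuts labelled $i$, and a later CGP for $x_i$ can contain cuts labelled $j$. An induction on the labels is then not available. Instead, we show that an infinite run would return infinitely often to a CGP built from a fixed finite stock of rows.

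**Theorem 3.3.** Let the normalization be as in the Polyhedral or in the Convex case. In the Polyhedral case, assume that every CGP met in the run has an optimal solution of positive value. Under any list rule, the algorithm stops after finitely many iterations at an optimal solution of (1). This holds whichever extreme solutions $x^k$ and optimal solutions $\xi^k$ are returned.

The proof uses the fact that the withheld cuts are redundant on certain faces.

**Lemma 3.4.** If $y\in K(S^k)$ and every index of $T_k$ is integral at $y$, then $y\in K^k$.

*Proof.* We show by induction that $y\in K^l$ for $l=1,\dots,k$. This is clear for $l=1$. Let $y\in K^l$ with $l<k$, and consider a cut with label $i$ appended at iteration $l$. If $i\notin T_k$, the cut is in $S^k$, so it holds at $y$. If $i\in T_k$, then $y\in K^l\cap\{x_i\in\{0,1\}\}$, where the cut is valid. Hence $y\in K^{l+1}$. □

*Proof of Theorem 3.3.* Every $K^k$ contains the feasible set of (1). So $x^k$ exists, and it solves (1) if the algorithm stops at iteration $k$. We establish three claims, of which the first two hold for arbitrary selections.

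**Claim 1.** *Every CGP has an optimal solution of positive value.*

In the Polyhedral case this is assumed. In the Convex case, by Lemma 2.3, it suffices to find $\xi\in\Pi_{j_k}(S^k)$ with $g_\xi(x^k)<0$. If there were none, Lemma 2.2 would make $x^k$ a proper convex combination of two distinct points of $K(S^k)$, at which all indices of $T_k$ are integral. By Lemma 3.4 both points are in $K^k$. This contradicts the extremality of $x^k$.

Suppose now that the run is infinite, and let $I$ be the set of indices that label infinitely many cuts.

**Claim 2.** *The inclusion $I\subseteq T_k$ holds for only finitely many $k$.*

The original rows, together with all cuts of the run whose labels are outside $I$, form a finite family. If $I\subseteq T_k$, then $S^k$ is a subfamily of it. These iterations therefore involve finitely many pairs $(S^k,j_k)$. Each iterate satisfies all earlier cuts, so by Lemma 2.4 each pair occurs finitely often.

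**Claim 3.** *Under a list rule, $I\subseteq T_k$ for infinitely many $k$.*

Let $t^*$ be the largest value that $t_k$ takes infinitely often, and choose $k_0$ such that $t_k\le t^*$ for $k\ge k_0$. Let $T^*$ be the set of the first $t^*$ entries after the Selection step of iteration $k_0$.

Later permutations move only entries among the first $t^*$, so this set never changes. All cuts appended from iteration $k_0$ on have labels in $T^*$, which gives $I\subseteq T^*$. Finally, $T^*\subseteq T_k$ at each of the infinitely many iterations $k\ge k_0$ with $t_k=t^*$.

Claims 2 and 3 contradict each other, so the run is finite. □

## 4. Normalizations and the reuse of all cuts

The *unrestricted algorithm* is the pattern of Section 3 with $S^k$ replaced by $R^k$, and with no additional cuts. Its CGP is written for the whole current relaxation.

### 4.1. Weighted normalizations

Consider the normalization

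$$
N(\xi):=\gamma(\alpha_\xi)+\rho(\nu^0+\nu^1)+\sum_r w_r(\mu^0_r+\mu^1_r)\le1 .\tag{4}
$$

Here $\gamma$ is a seminorm, possibly zero, and $\rho>0$. The weight $w_r\ge0$ is fixed when row $r$ enters the relaxation. With absolute values on the multipliers, (4) describes the unit ball of a seminorm, and it bounds $\nu^0$. It therefore belongs to the Convex case.

The *standard normalization* [9,5,12] is given by $\gamma=0$ and $\rho=w_r=1$. It is usually written as an equation, which does not change the optimal solutions when the value is positive. Note that storing a row as $\Lambda g$ with weight 1 is equivalent to storing $g$ with weight $1/\Lambda$.

**Theorem 4.1.** Suppose that in (4):

- (i) $\rho\ge w(d_i^h)+\gamma(e_i)$ for every bound row $d_i^h$, where $w(d_i^h)$ is its weight and $e_i$ is the $i$-th unit vector;
- (ii) each cut is stored as $g_{\xi^k}$, with weight at least 1.

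Under any list rule, the unrestricted algorithm stops after finitely many iterations at an optimal solution of (1). In particular, this holds for the standard normalization when the cuts are stored as computed, or multiplied by a factor $\Lambda\in(0,1]$.

The reason is that the CGP discards by itself the cuts that Section 3 withholds.

**Lemma 4.2.** Under (i) and (ii), let $\xi$ be an optimal solution, of positive value, of the unrestricted CGP at iteration $k$. Let $r$ be a cut whose label $i$ either equals $j_k$ or is integral at $x^k$. Then $\mu^0_r=\mu^1_r=0$.

*Proof.* The cut $r$ came from some $\bar\xi$ with $N(\bar\xi)\le1$. Thus, for $h=0,1$,

$$
g_r=\sum_{r'}\bar\mu^h_{r'}g_{r'}-\bar\nu^hd_i^h ,\tag{5}
$$

where the sum runs over rows older than $r$. Both $\bar\nu^0$ and $\bar\nu^1$ are positive, since otherwise $g_r$ could not have cut off an iterate. The numbers

$$
\kappa^h:=\rho\bar\nu^h+\sum_{r'}w_{r'}\bar\mu^h_{r'}
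$$

are therefore positive, and $\kappa^0+\kappa^1\le1$. Hence $\kappa^h<1\le w_r$ for both values of $h$.

Suppose that $\theta:=\mu^{h'}_r>0$ on some side $h'$. We construct $\xi'\in\Pi_{j_k}(R^k)$ with the same objective value as $\xi$ and with $N(\xi')<N(\xi)$.

- If $i=j_k$, replace $\theta g_r$ on side $h'$ by $\theta$ times the right-hand side of (5), taken with $h=h'$. The cut does not change, and $N$ changes by $\theta(\kappa^{h'}-w_r)<0$.

- If $x_i^k=h\in\{0,1\}$, replace $\theta g_r$ on side $h'$ by $\theta\sum_{r'}\bar\mu^h_{r'}g_{r'}$. On the other side, add $\theta\bar\nu^h$ to the multiplier of the bound row $d_i^h$. By (5), both sides now equal $g_\xi+\theta\bar\nu^hd_i^h$. The objective value is unchanged because $d_i^h(x^k)=0$. By (i), the change in $N$ is at most

$$
\theta\Big(-w_r+\sum_{r'}w_{r'}\bar\mu^h_{r'}+\bar\nu^h\big(w(d_i^h)+\gamma(e_i)\big)\Big)\le\theta(\kappa^h-w_r)<0 .
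$$

In both cases $(1+\varepsilon)\xi'$ is feasible for small $\varepsilon>0$, and it is better than $\xi$. This is a contradiction. □

*Proof of Theorem 4.1.* Let $T_k$ be the set of the first $t_k$ entries of the list. The proof of Claim 1 gives a violated inequality that uses only $S^k\subseteq R^k$. By Lemma 2.3, the unrestricted CGP has an optimal solution of positive value.

By Lemma 4.2, every such solution uses only rows of $S^k$. It is therefore optimal for the CGP on $S^k$ with the normalization (4). So the run is also a run of the pattern of Section 3, and Theorem 3.3 applies. □

### 4.2. Normalizations that do not allow unrestricted reuse

**Theorem 4.3.** In each of the following situations there is an instance of (1), with $n=3$ and $p=2$, on which the unrestricted algorithm never stops:

- (a) the normalization is $\|\alpha_\xi\|_q\le1$, for any $q\in[1,\infty]$;
- (b) the normalization is the standard one, and every cut is multiplied by a fixed $\Lambda>1$ before it is stored.

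At every iteration the LP solution is unique, exactly one index is fractional, and the optimal cut is unique. Thus no selection rule and no tie-breaking rule can restore termination.

*Proof.* Let $0<\delta\le1/5$, and define $a_0:=\delta$ and $a_{k+1}:=\delta a_k/(1+a_k)$. The variables $x_1,x_2$ are binary and $x_3$ is free. Put $z:=x_3+2x_1+2x_2$, and for a scalar $b$ let

$$
U_b:=z-x_1-\delta x_2+b(1-x_1),\qquad V_b:=z-\delta x_1-x_2+b(1-x_2).
$$

Let $H_k:=U_{a_k}$ for even $k$, and $H_k:=V_{a_k}$ for odd $k$. The instance is

$$
\min\Big\{z-\tfrac\delta2(x_1+x_2):\ z\ge0,\ H_0\ge0,\ H_1\ge0,\ x_1,x_2\in\{0,1\}\Big\},
$$

with the bound rows included. The origin is feasible. We prove by induction that the cut of iteration $k$ is a positive multiple of $H_{k+1}$. Points are written in the coordinates $(x_1,x_2,z)$ unless stated otherwise.

Suppose that $K^k$ is given by the bounds, $z\ge0$ and $H_0,\dots,H_k$. Set

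$$
a:=a_k,\qquad a':=a_{k+1},\qquad s:=\frac a\delta=\frac{a_{k-1}}{1+a_{k-1}}<\delta .
$$

After exchanging the names of $x_1$ and $x_2$ if $k$ is even, we have $H_k=V_a$ and $H_{k+1}=U_{a'}$. One of the original rows is $U_b$, with $b\in\{a_0,a_1\}$. The rows $U_{b'}$ present satisfy $a_{k-1}\le b'\le b$. The rows $V_{b'}$ present, other than $V_a$, satisfy $b'\ge a_{k-2}\ge s/\delta$.

*The iterate.* The point $\bar x:=(s,0,0)$ is in $K^k$, because $U_{b'}(\bar x)=b'-(1+b')s\ge0$ and $V_{b'}(\bar x)=b'-a\ge0$. The identity

$$
z-\tfrac\delta2(x_1+x_2)=\tfrac12V_a+\tfrac12z+\tfrac12(1+a-\delta)x_2-\tfrac a2
$$

shows that $\bar x$ is the unique LP solution. Its only fractional index is $j=1$.

*The candidate cut.* With $\theta:=\delta/(1+a)$ we have

$$
U_{a'}=\theta V_a+(1-\theta)z-(1+a'-\theta\delta)x_1=U_b-(b-a')(1-x_1),\tag{6}
$$

which is an instance of (2). The violation at $\bar x$ is $\Delta:=s-a'(1-s)$. Since $a'\le\delta^2s$, we have $(1-\delta^2)s\le\Delta\le s$.

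Put $\tau:=a/(1+a)<\delta s$. The affinely independent points

$$
P^0:=(0,\tau,0),\qquad P^1:=(1,0,1),\qquad P^2:=(1,1,1+\delta)
$$

belong to $K^k\cap\{x_1\in\{0,1\}\}$, and $U_{a'}$ vanishes at all three. So every $g_\xi$ is nonnegative on their triangle, and any $g_\xi$ that vanishes at the three points is a multiple of $U_{a'}$.

*Situation (a).* In the variables $(x_1,x_2,x_3)$, the gradient of $U_{a'}$ is $\bar\alpha=(1-a',\,2-\delta,\,1)$. Its entries are positive and the second is the largest. Let $q^*$ be the conjugate exponent of $q$. There is a vector $\eta\ge0$ such that

$$
\eta_1,\eta_3\le\eta_2\qquad\text{and}\qquad\bar\alpha^\top\eta=\|\bar\alpha\|_q\|\eta\|_{q^*}=\Delta .
$$

Indeed, take $\eta_i$ proportional to $\bar\alpha_i^{\,q-1}$ if $q<\infty$, and $\eta$ proportional to $e_2$ if $q=\infty$. Since $\|\bar\alpha\|_1<4$ and $\delta\le1/5$,

$$
\tau<\delta s<\Delta/4<\eta_2\le\Delta/(2-\delta)<s .
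$$

Let $\hat x:=\bar x+\eta$, in the variables $(x_1,x_2,x_3)$. Then $U_{a'}(\hat x)=0$ and $\tau<\hat x_2<s\le\hat x_1<2s<1$. The projection of the triangle on the $(x_1,x_2)$-plane has interior

$$
\{x_1<1,\ \ \tau(1-x_1)<x_2<\tau(1-x_1)+x_1\}.
$$

Hence $\hat x$ is in the relative interior of the triangle. For every feasible $\xi$,

$$
-g_\xi(\bar x)=\alpha_\xi^\top\eta-g_\xi(\hat x)\le\|\eta\|_{q^*},
$$

and $U_{a'}/\|\bar\alpha\|_q$ attains this bound. Every optimal cut thus vanishes at $\hat x$, and hence on the whole triangle. It must be $U_{a'}/\|\bar\alpha\|_q$.

*Situation (b).* Choose $\delta$ so small that also $1+4\delta\le\Lambda$ and $2\delta\Lambda<1$. Write the original rows $z,H_0,H_1$ multiplied by $1/\delta$. Equivalently, these rows have weight $\delta$, while the bound rows have weight 1. We add to the induction hypothesis that every generated $H_l$ has weight in $(2\delta,1]$.

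Let $w\in[\delta,1]$ be the weight of $V_a$. The multipliers in (6) have total weight

$$
\kappa:=1+b+2\delta+\theta(w-2\delta)\in(1,\,1+4\delta].
$$

So $U_{a'}/\kappa$ is a feasible cut, of value $v:=\Delta/\kappa$. The bounds on $\Delta$ and $\kappa$ give $v<s<2v$.

We construct a dual certificate of optimality. Define $u$ by the first equation below. The second one follows on multiplying the first by $\theta$ and using $v\kappa=\Delta$:

$$
(1+a)u=a(1-s)+v(w-2\delta),\qquad s=v(1+b+2\delta)+\delta u .\tag{7}
$$

Since $a=\delta s<2\delta v$, we get $-\delta v\le(1+a)u<wv\le v$, and so $|u|<v$. Set

$$
Y^0:=(v,\ u,\ -\delta v;\ 1-s),\qquad Y^1:=(s-v,\ -u,\ \delta v;\ s).
$$

Then $Y^0+Y^1=(\bar x;1)$, and (7) yields

$$
z(Y^0)=-\delta v,\quad V_a(Y^0)=-wv,\quad U_b(Y^1)=-\delta v,\quad d_1^0(Y^0)=d_1^1(Y^1)=v .
$$

In the first three cases, $g_r(Y^h)=-w_rv$. For all other pairs of a row and a side, we check that $g_r(Y^h)>-w_rv$.

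- The bound rows take the values $v,\ u,\ 1-s-v,\ 1-s-u$ at $Y^0$, and $s-v,\ -u,\ v,\ s+u$ at $Y^1$. All of these exceed $-v$. Also, $z(Y^1)>0$.
- We have $U_{b'}(Y^1)=-(\delta+b-b')v\in(-2\delta v,0)$, and $U_{b'}$ has weight greater than $2\delta$ if $b'\ne b$. Moreover, $U_{b'}(Y^0)=U_{b'}(\bar x)-U_{b'}(Y^1)>0$.
- We have $V_{b'}(Y^1)=wv+(b'-a)(s+u)>0$. If $b'\ne a$, then $b'-a\ge4s$, and
$$V_{b'}(Y^0)=-wv+(b'-a)(1-s-u)\ge-s+4s\cdot\tfrac35>0 .$$

Evaluating side $h$ of (2) at $Y^h$ and adding, we obtain $-g_\xi(\bar x)\le vN(\xi)\le v$ for every feasible $\xi$. Equality requires that side 0 use no rows but $z$ and $V_a$, and that side 1 use no row but $U_b$. Then $g_\xi$ vanishes at $P^0$, by side 0, and at $P^1$ and $P^2$, by side 1.

The optimal cut is therefore $U_{a'}/\kappa$. Storing it multiplied by $\Lambda$ gives $U_{a'}$ the weight $\kappa/\Lambda\in(2\delta,1]$, which completes the induction. □

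**Remark 4.4.** For the standard normalization, a fixed storage factor $\Lambda>0$ and any list rule, the unrestricted algorithm is thus finite on all instances if and only if $\Lambda\le1$.

In situation (a), the deepest cut for the whole relaxation can still be used, as an additional cut with label $j_k$. Theorem 3.3 then guarantees termination, because the cut derived from $S^k$ is appended as well.

## 5. A bound on the number of iterations

The bound in Lemma 2.4 depends on $|S^k|$, which grows during the run. We remove this dependence by passing only a few rows of $S^k$ to the CGP.

Assume that $K^1$ is bounded. Write $x\prec y$ if $(c^\top x,x_1,\dots,x_n)$ is lexicographically smaller than $(c^\top y,y_1,\dots,y_n)$. The *sparse variant* makes two changes to the pattern of Section 3.

**LP resolution.** Take for $x^k$ the $\prec$-minimum of $K^k$.

**Cut generation.** For $h=0,1$, let

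$$
F^h:=\{x:\ x_{j_k}=h,\ \ x_i=x^k_i\ \text{ for } i\in T_k\setminus\{j_k\}\}.
$$

Choose $B^h\subseteq S^k$, with at most $n$ rows, such that $K(B^h)\cap F^h$ has the same $\prec$-minimum as $K(S^k)\cap F^h$, or is empty if the latter set is empty. The choice must depend only on $S^k$ and $F^h$. Solve (3) for the family $B_k$ formed by $B^0$, $B^1$ and the bound rows. □

Such a family $B^h$ exists by Helly's theorem, applied in $F^h$, which has dimension at most $n-1$. The convex sets are the halfspaces of $S^k$ and, if there is a minimum, the set of points that precede it. Note that $|B_k|\le4n$.

**Theorem 5.1.** Let $K^1$ be bounded, and let the normalization be as in the symmetric Convex case. Under any list rule, the sparse variant stops at an optimal solution of (1) within $4^{11np}$ iterations.

*Proof.* We first show that a cut exists. Otherwise, by Lemma 2.2, $x^k$ is a convex combination of points $y^h\in K(B_k)\cap F^h$, $h=0,1$. Then $K(S^k)\cap F^h$ is nonempty, and its $\prec$-minimum $\hat y^h$ satisfies $\hat y^h\preceq y^h$.

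By Lemma 3.4, $\hat y^h\in K^k$. Since $\hat y^h\ne x^k$, we get $x^k\prec\hat y^h\preceq y^h$ for both values of $h$. This is impossible, because $\{y:x^k\prec y\}$ is convex. So Lemma 2.3 provides an optimal cut of positive value.

Let $L_t$ be the supremum of the lengths of stretches of consecutive cut-generating iterations with $t_k\le t$, whatever happened before the stretch. Thus $L_0=0$. Fix such a stretch. As in Claim 3, the set $T^*$ of the first $t$ entries is constant during it, and all new cuts have labels in $T^*$.

At an iteration of the stretch with $t_k=t$ we have $T_k\supseteq T^*$, so $S^k$ is determined by $T_k$. Hence $B_k$ is determined by $j_k$, by $T_k$ and by the values of $x^k$ on $T_k\setminus\{j_k\}$. This leaves at most $p\,3^{p-1}$ possibilities. By Lemma 2.4, the number of such iterations is at most

$$
\Phi:=p\,3^{p-1}\,4^{8n+2}.
$$

They divide the stretch into at most $\Phi+1$ stretches with $t_k\le t-1$. Consequently $L_t+1\le(\Phi+1)(L_{t-1}+1)$. Since $\Phi+1\le4^{p+8n+2}\le4^{11n}$, we conclude that $L_p+1\le4^{11np}$. □

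Basu, Conforti, Di Summa and Jiang [6, Theorem 2.5] show that, for compact convex subsets of the unit cube, there are cutting-plane *proofs* whose length depends only on the dimension. Theorem 5.1 is restricted to polytopes, but it bounds an *algorithm*, in which each cut is prescribed by the normalization and separates the current LP solution.

Since the bound holds from any state of the run, randomization can replace the list.

**Corollary 5.2.** Under the assumptions of Theorem 5.1 on $K^1$ and on the normalization, run the sparse variant without additional cuts. Let $T_k$ consist of $j_k$ and all indices integral at $x^k$. Suppose that $j_k$ is drawn at random, and that each fractional index has conditional probability at least $\varepsilon>0$, given the past. Then the algorithm stops at an optimal solution with probability one.

*Proof.* Let $L:=4^{11np}$. The proof that a cut exists did not use the list. Given any past, with probability at least $\varepsilon^L$ the largest fractional index is selected at each of the next $L$ iterations that are performed. These iterations then follow the lexicographic list rule, so the algorithm stops during them. Hence the probability of running beyond iteration $lL$ is at most $(1-\varepsilon^L)^l$. □

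## 6. Concluding Remarks

Finite convergence of L&P algorithms with general normalizations does not require a fixed order of the variables. It is enough that the order be changed only up to the position last used.

Whether all previous cuts may enter the CGP depends on the normalization. Under a list rule, the standard normalization allows this when cuts keep their computed scale. The $\ell_q$ normalizations of the cut coefficients do not allow it, under any selection rule.

Our results concern exact solutions and unstrengthened cuts. They do not cover the practice of appending one cut for every fractional variable at each iteration. The iteration bound and the result on random selection are proved only for the sparse variant, and we have not tried to optimize the exponent.
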